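# Optimality of Riemannian Barycentric Projections without Selection Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupling on a complete Riemannian manifold can be collapsed to a map by sending each source point to a Fréchet mean of its conditional law. You (2026) proved that Borel maps of this kind exist, that they are exactly the minimizers of the squared geodesic loss, and that the minimum is the integrated conditional Fréchet variance. That proof relies on measurable selection theory. We give a short proof of all three statements that uses no selection, projection, or interchange theorem. We choose the first nearly optimal point of a fixed dense sequence, which already identifies the optimal value and the minimizers. The Bolzano–Weierstrass argument, run in one tangent space, then produces the Fréchet mean and its Borel dependence on the source point at the same time.

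## 1 Introduction

A transport plan may send one source point to many destinations, and a map must settle for one. In Euclidean space the best choice under squared loss is the conditional expectation. On a manifold the natural candidate is a conditional Fréchet mean. The main theorem of You (2026, Theorem 6) confirms this candidate on every connected complete Riemannian manifold, with no assumption on curvature or uniqueness.

The difficulty is measurability. Fréchet means need not be unique, so one has to be chosen at each source point, and the choices must form a Borel map. The original proof first shows that the sets of means are nonempty and compact. It then shows that the Fréchet functional is jointly Borel, so that these sets have a Borel graph. A projection theorem for Borel sets with compact sections, or alternatively the measurable maximum theorem, makes the correspondence weakly measurable. Finally, the theorem of Kuratowski and Ryll-Nardzewski (1965) supplies a Borel selector.

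We work with a minimizing sequence instead of the set of minimizers. Every choice that depends on the source point is then the choice of an integer, and taking the first admissible integer is automatically Borel. This gives two simplifications.

1. The optimal value and the description of the minimizers follow before any Fréchet mean is known to exist. They need neither compactness nor completeness.
2. Existence and Borel measurability of the mean follow from one subsequence argument in $\mathbb R^m$. The only geometric input is the Hopf–Rinow theorem, which the original proof also uses.

Section 2 discusses earlier work and the origin of these devices. Section 3 sets up the problem, Section 4 states the results, and Section 5 comments on their scope. Complete proofs are in Appendix A.

## 2 Background

The theorem combines an interchange of infimum and integral with the existence of a measurable minimizer. Both subjects are classical.

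### 2.1 Interchange of infimum and integral

The standard interchange theorem is that of Rockafellar and Wets (1998, Theorem 14.60), which rests on the theory of normal integrands. Chancelier, De Lara and Tran (2021) give an order-theoretic treatment.

The result closest to our first step is due to Bùi and Combettes (2023, Theorem 1.2 and Remark 3.6). They also start from a countable family that realizes the pointwise infimum. Since they treat restricted spaces of vector-valued maps, their proof passes through essential infima, compact exhaustion, finite pasting and monotone convergence. Here all Borel maps are admissible, and the familiar device of taking the first $\varepsilon$-minimizer in a dense sequence replaces those steps.

### 2.2 Measurable minimizers and random subsequences

General theorems on measurable choice include those of Sion (1960), Kuratowski and Ryll-Nardzewski (1965), and Brown and Purves (1973). Selection theorems are also the usual source of barycenter maps in optimal transport; see Ma (2023) and Han, Liu and Zhu (2024).

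Our second step borrows an idea from mathematical finance. Kabanov and Stricker (2001) simplified the proof of the discrete-time no-arbitrage criteria by extracting convergent subsequences with measurable indices, one coordinate at a time. Rásonyi and Stettner (2005) used such subsequences to construct optimal strategies. The extraction in Appendix A.2 is the Kabanov–Stricker argument, written out in full.

Neither device is claimed as new. Our contribution is to observe that together they prove the entire manifold theorem. The link is that the minimizing sequence takes values in one fixed countable set. It can therefore be lifted to a single tangent space with no measurability question and no condition on the cut locus.

## 3 Problem setup

### 3.1 Geometry, conditional laws, and losses

Let $M$ be a connected complete Riemannian manifold of finite dimension $m$, with geodesic distance $d$. Fix a point $o\in M$ and a dense sequence $z_1,z_2,\ldots$ in $M$. Identify $T_oM$ isometrically with $\mathbb R^m$. We use the Hopf–Rinow theorem in the following form (do Carmo, 1992, Chapter 7, Theorem 2.8).

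> The map $\exp_o$ is defined and continuous on all of $\mathbb R^m$, and every $z\in M$ equals $\exp_o(v)$ for some $v$ with $|v|=d(o,z)$.

Let $\mu,\nu$ be Borel probability measures on $M$ with finite second moments, and let $\pi$ be any coupling of them. Write $\pi(dx,dy)=\mu(dx)\,\pi_x(dy)$, where $x\mapsto\pi_x$ is the Borel kernel of conditional laws. Put

$$
F_x(z)=\frac12\int d(z,y)^2\,d\pi_x(y),\qquad
V_\pi(x)=\inf_{z\in M}F_x(z),\qquad
V(\pi)=\int V_\pi\,d\mu .
$$

For every Borel map $T:M\to M$, the kernel property makes $x\mapsto F_x(T(x))$ Borel. The loss of $T$ is

$$
\mathcal E_\pi(T)=\frac12\int d(T(x),y)^2\,d\pi(x,y)=\int F_x(T(x))\,d\mu(x)\in[0,\infty].
$$

**Definition 1 (You, 2026).** Let $\mathcal B_\pi(x)$ be the set of minimizers of $F_x$, that is, the set of Fréchet means of $\pi_x$. An *intrinsic barycentric projection* of $\pi$ is a Borel map $B:M\to M$ with $B(x)\in\mathcal B_\pi(x)$ for $\mu$-almost every $x$.

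### 3.2 Two elementary observations

The first observation is the triangle inequality. We have

$$
\int F_x(o)\,d\mu(x)=\frac12\int d(o,y)^2\,d\nu(y)<\infty. \tag{1}
$$

On the Borel null set where $F_x(o)=\infty$, replace $\pi_x$ by $\delta_o$. This affects no integral and no almost-everywhere statement, and now $F_x(o)<\infty$ for every $x$. The number $r_x(z)=\sqrt{2F_x(z)}$ is the $L^2(\pi_x)$ norm of $d(z,\cdot)$. The triangle inequalities in $M$ and in $L^2(\pi_x)$ therefore show that $r_x$ is finite and that

$$
|r_x(z)-r_x(w)|\le d(z,w)\le r_x(z)+r_x(w)\qquad(z,w\in M). \tag{2}
$$

In particular, each $F_x$ is continuous.

The second observation is the **first-index rule**. If Borel sets $A_1,A_2,\ldots$ cover $M$, then $k(x)=\min\{k:x\in A_k\}$ is Borel, because

$$
\{x:k(x)=j\}=A_j\setminus\bigcup_{i<j}A_i .
$$

For Borel maps $f_1,f_2,\ldots$, the map $x\mapsto f_{k(x)}(x)$ is then Borel as well, since it agrees with $f_j$ on the $j$th of these sets.

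## 4 Intrinsic barycentric projection

### 4.1 Approximate and exact conditional means

Everything is built from one sequence of maps. The $n$th map sends $x$ to the first point of the dense sequence whose cost is within $1/n$ of the infimum.

**Lemma 2 (Borel minimizing sequence).** *The function $V_\pi$ is Borel, and $V(\pi)<\infty$. For every $n\ge1$, the formulas*

$$
k_n(x)=\min\{k:F_x(z_k)<V_\pi(x)+1/n\},\qquad T_n(x)=z_{k_n(x)}
$$

*define Borel maps on all of $M$.*

When $\pi_x$ has several means, the points $T_n(x)$ need not converge. They do stay bounded, by (2), and the first-index rule can pick out a convergent subsequence.

**Proposition 3 (Borel conditional means).** *There is a Borel map $B:M\to M$ with $F_x(B(x))=V_\pi(x)$ for every $x$.*

### 4.2 Optimality and its consequences

The next statement is Theorem 6 of You (2026), together with the existence assertion of Proposition 4 in that paper.

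**Theorem 4 (Best deterministic representative).** *For every coupling $\pi$ of $\mu$ and $\nu$, the following hold.*

1. *The infimum of $\mathcal E_\pi(T)$ over Borel maps $T:M\to M$ equals $V(\pi)$.*
2. *A Borel map $T$ attains this infimum exactly when $T(x)\in\mathcal B_\pi(x)$ for $\mu$-almost every $x$. Thus the minimizers are the intrinsic barycentric projections.*
3. *An intrinsic barycentric projection exists, so the infimum is attained.*

Parts 1 and 2 use Lemma 2 but not Proposition 3. Given the conditional laws, their proof works unchanged on any separable metric space, even one on which Fréchet means fail to exist. For example, on the incomplete manifold $\mathbb R^2\setminus\{0\}$, take $\pi_x=\frac12(\delta_e+\delta_{-e})$ with $|e|=1$. Then $F_x(z)=\frac12(1+|z|^2)$ has no minimizer, so there is nothing to select, but parts 1 and 2 still hold.

The interpretation of $V(\pi)$ as a Monge defect and the bound on the target mismatch now follow as in You (2026, Theorem 9 and Proposition 10). We include the short deductions for completeness.

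**Corollary 5 (Monge defect and target mismatch).** *One has $V(\pi)=0$ if and only if $\pi=(\mathrm{id},T)_\#\mu$ for some Borel map $T$. For every intrinsic barycentric projection $B$, the measure $B_\#\mu$ has finite second moment, and its quadratic Wasserstein distance to $\nu$ satisfies*

$$
\tfrac12W_2^2(B_\#\mu,\nu)\le V(\pi).
$$

## 5 Conclusion

The variational theorem for intrinsic barycentric projections follows from the triangle inequality, the first-index rule and the Hopf–Rinow theorem. The steps that the selection-based proof performs on the correspondence $x\mapsto\mathcal B_\pi(x)$ are not needed in any form. We never use compactness of its values or measurability of its graph, and we never ask whether $\mathcal B_\pi(x)$ meets a given set. Even its nonemptiness is a conclusion of the construction.

When means are not unique, the map obtained may depend on the dense sequence and on its lifts to $T_oM$. Its loss does not. The results of You (2026) on uniqueness, the Hadamard energy gap and the tangential projection are separate statements and are not treated here.

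## Appendix A. Proofs

### A.1 Proof of Lemma 2

Since $F_x$ is continuous, $V_\pi(x)=\inf_kF_x(z_k)$, a countable infimum of Borel functions of $x$. Also $0\le V_\pi(x)\le F_x(o)$, so $V(\pi)<\infty$ by (1). For fixed $n$, the Borel sets $A_k=\{x:F_x(z_k)<V_\pi(x)+1/n\}$ cover $M$, and the first-index rule applies. ∎

### A.2 Proof of Proposition 3

By Hopf–Rinow, fix for each $k$ a vector $v_k\in\mathbb R^m$ with $\exp_o(v_k)=z_k$ and $|v_k|=d(o,z_k)$. The Borel maps $u_n(x)=v_{k_n(x)}$ satisfy $\exp_o\circ\,u_n=T_n$. For each $x$ the sequence $(u_n(x))_n$ is bounded, because (2) gives

$$
|u_n(x)|=d(o,T_n(x))\le r_x(o)+r_x(T_n(x))\le r_x(o)+\sqrt{2V_\pi(x)+2}.
$$

Let $u_n^1$ be the first coordinate of $u_n$. The function $a=\limsup_n u_n^1$ is finite and Borel. Set $n_0(x)=0$ and

$$
n_j(x)=\min\{n>n_{j-1}(x):|u_n^1(x)-a(x)|<1/j\}\qquad(j\ge1).
$$

These indices exist because $a(x)$ is a cluster value of $(u_n^1(x))_n$. By induction and the first-index rule, each $n_j$ is Borel, and so is each map $x\mapsto u_{n_j(x)}(x)$. At every $x$, these maps form a subsequence of $(u_n(x))_n$ whose first coordinate converges.

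Apply the same step to the second coordinate of the new sequence, and so on. Passing to a subsequence preserves the limits already obtained. After $m$ steps we have Borel maps that converge pointwise, and their limit $u$ is Borel.

Put $B=\exp_o\circ\,u$. This map is Borel, and for every $x$ the point $B(x)$ is the limit of a subsequence of $(T_n(x))_n$. Since $F_x$ is continuous and $F_x(T_n(x))\to V_\pi(x)$, we get $F_x(B(x))=V_\pi(x)$. ∎

### A.3 Proof of Theorem 4

Because $V(\pi)<\infty$, every Borel map $T$ satisfies

$$
\mathcal E_\pi(T)-V(\pi)=\int\bigl(F_x(T(x))-V_\pi(x)\bigr)\,d\mu(x).
$$

The integrand is nonnegative, and for $T=T_n$ it is less than $1/n$. This proves part 1. The integral vanishes exactly when the integrand vanishes almost everywhere, which is part 2. Proposition 3 gives part 3. ∎

### A.4 Proof of Corollary 5

For a Borel map $T$, the equality $\mathcal E_\pi(T)=0$ says that $y=T(x)$ for $\pi$-almost every $(x,y)$. This is equivalent to $\pi=(\mathrm{id},T)_\#\mu$. Since $V(\pi)$ is the attained minimum of $\mathcal E_\pi$, the first assertion follows.

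For an intrinsic barycentric projection $B$, (2) gives $d(o,B(x))\le r_x(o)+r_x(B(x))\le2r_x(o)$ almost everywhere. Hence $B_\#\mu$ has finite second moment by (1). The image of $\pi$ under $(x,y)\mapsto(B(x),y)$ couples $B_\#\mu$ with $\nu$. Its cost for $\frac12d^2$ is $\mathcal E_\pi(B)=V(\pi)$, which proves the bound. ∎
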